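# Minimax Estimation of the Track of a Time-Dynamic Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multivariate distribution evolves in time, its mode traces out a curve, the modal track. We show that a smooth track can be estimated at a polynomially faster rate than the position of the mode on it, and we determine the minimax rate up to logarithmic factors. One independent observation is made at each of $n$ equally spaced times. The densities have spatial smoothness $s>2$ and a well separated, nondegenerate mode, and they are only $\alpha$-Hölder in time, $0<\alpha\le1$. The modes lie on, and cover, a graph or a simple closed curve of smoothness $\beta\ge s-1$. The smoothness parameters are known, while the timing of the motion and the shapes of the densities are not. The rate has four regimes. In one, ignorance of the timing costs nothing. In another, the error for the track is the error for the position raised to the power $s-1$. The rate is attained by correcting kernel mode estimates with products of derivative estimates taken at several bandwidths in space and time.

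*Key words and phrases:* Bias correction, Direction of motion, Incidental parameters, Minimax rate, Modal evolution, Moment matching.

## 1 Introduction

Hall, Müller and Wu (2005) studied a stream of observations from a $p$-variate density $f(\cdot,t)$ that changes with time. When $f$ has three bounded derivatives in space and time jointly, they estimated the current mode $\theta_t$ at the rate $(n^{-1}\log n)^{2/(p+7)}$. Their main empirical finding was a turn in the route of a rabies epidemic. This concerns the curve traced by the mode, regardless of when each point on it was reached. Their simulations also suggest that the curve is the easier target: the averaged estimates stayed on the true curve while trailing the true mode along it (their section 4.4).

We ask how much easier it is. A route may be smooth although progress along it is erratic and the spread of the distribution fluctuates. Rough dependence on time then forces short time windows and makes every mode estimate poor. One would like to pool many of these estimates along the route. Pooling reduces their variance, but it does not remove their bias, and their positions on the route are themselves unknown.

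We find the minimax rate for the track in every dimension $p\ge2$, for all spatial smoothness $s>2$, all temporal Hölder exponents $0<\alpha\le1$ and all track smoothness $\beta\ge s-1$. The modes must be nondegenerate and must cover the track, and rates are determined up to logarithmic factors. For tracks that are graphs we also find the rate for the direction of the track. For example, with $s=3$ and $\alpha\ge3/(p+6)$, the track has the rate $n^{-2/(p+6+2/\beta)}$, while the position has the rate $n^{-2/(p+6+3/\alpha)}$. For rougher dependence on time, three further obstructions appear.

For a fixed density, the optimal rate for the mode is $n^{-(s-1)/(2s+p)}$ (Tsybakov 1990; see also Arias-Castro et al. 2022). Modal regression (Chen et al. 2016) estimates modes as functions of an observed covariate, which here would give the position as a function of time. Recent work on evolving distributions (Mazzetto and Upfal 2023; Yao et al. 2025) also has time-indexed targets. If the order of the observations is ignored, recovering a curve under additive Gaussian noise allows only logarithmic rates (Fan and Truong 1993; Genovese et al. 2012). Our problem is closer to regression on estimated covariates (Mammen et al. 2012) and to the incidental parameter problem of Neyman and Scott (1948). Here, however, covariate and response are both coordinates of the mode of an unknown density. We know of no earlier minimax result for this setting.

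The proofs use several known ideas. Correcting a pilot estimate by estimates of higher order terms goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Keeping only some combinations of resolutions in a product is done by Robins et al. (2008) and, in numerical integration, by Haji-Ali et al. (2016). Our second and third lower bounds resemble those for quadratic functionals and for variance estimation with a rough mean (Wang et al. 2008). The fourth combines moment matching (Lepski et al. 1999) with the splitting device of Nummelin (1978).

Section 2 gives the model and the rate for the position. The main results are in section 3, the estimator is described in section 4, and section 5 treats densities with three derivatives. All proofs are in the appendix.

## 2 Time-Dynamic Mode Estimation

Let $X_1,\ldots,X_n\in\mathbb R^p$, $p\ge2$, be independent, where $X_i$ has density $f_i=f(\cdot,t_i)$ and $t_i=i/n$. Fix $s>2$, $0<\alpha\le1$ and $\beta\ge s-1$. Let $r$ and $q$ be the largest integers strictly below $s$ and $\beta$. The norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Put

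$$D=2s+p,\qquad \kappa=s/\alpha,\qquad h=n^{-1/(D+\kappa)},\qquad \delta=h^{s-1}. \tag{1}$$

The constant $L$ below is fixed and at least some $L_0(p,s,\alpha,\beta)$. We assume:

(A1) $\|f_i\|_{C^s}\le L$, and there is a point $\theta_i$ with $|\theta_i|\le L$ such that $f_i(x)\le f_i(\theta_i)-L^{-1}\min(|x-\theta_i|^2,1)$ for all $x$.

(A2) $\|f_i-f_j\|_\infty\le L|t_i-t_j|^\alpha$.

(A3) $\theta_i=(u_i,g(u_i))$ for some $u_i\in\mathbb R$ and some $g:\mathbb R\to\mathbb R^{p-1}$ with $\|g\|_{C^\beta}\le L$.

(A4) Every interval $\mathcal J\subset[0,1]$ of length $|\mathcal J|\ge L\delta$ contains $u_i$ for at least $n|\mathcal J|/L$ indices $i$.

The graph of $g$ is the *track*, and the $u_i$ are unknown positions on it. The mode may pause or reverse, and its velocity need not exist. Condition (A4) says that it spends some time on each part of the track. No symmetry of the densities is assumed. With $\alpha=1$, (A2) is the Lipschitz condition of Hall, Müller and Wu.

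Let $\mathcal F$ be the set of all $(f_1,\ldots,f_n,g)$ satisfying (A1)-(A4). Constants $c,C>0$ depend only on $p,s,\alpha,\beta,L$, which estimators may use, and $n$ is taken large. We write $A\preceq B$ if $A\le C(\log n)^CB$, and $A\approx B$ if also $B\preceq A$. The following benchmark is obtained by standard arguments.

**Theorem 1.** *Under (A1)-(A4), the minimax risk for the current mode satisfies*

$$\inf_{\hat\theta}\sup_{\mathcal F}E|\hat\theta-\theta_n|\approx\delta .$$

*The lower bound holds even if the track is a known straight line.*

## 3 Estimation of the Modal Track

Define

$$\lambda_1=\frac D{s-1}+\frac1\beta,\qquad \lambda_2=\frac{D+\kappa/2}{2s-3}+\frac1{2\beta},\qquad \lambda_3=\frac\kappa{2s-3},\qquad \lambda_4=\frac{D+\kappa}{(s-1)^2},$$

and

$$\rho=n^{-1/\max(\lambda_1,\lambda_2,\lambda_3,\lambda_4)},\qquad w=\rho^{1/\beta}. \tag{2}$$

**Theorem 2.** *Assume (A1)-(A4) with $p\ge2$, $s>2$, $0<\alpha\le1$ and $\beta\ge s-1$. For each integer $0\le\nu<\beta$,*

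$$\inf_{\hat g_\nu}\ \sup_{\mathcal F}\ E\sup_{0\le u\le1}|\hat g_\nu(u)-g^{(\nu)}(u)|\ \approx\ \rho^{1-\nu/\beta}. \tag{3}$$

*The estimator of section 4 attains this rate.*

The case $\nu=0$ concerns the track, and $\nu=1$ concerns its direction. Every $\lambda_j$ is strictly smaller than $(D+\kappa)/(s-1)$. Hence $\rho$ is always smaller than $\delta$ by a power of $n$.

Each $\lambda_j$ corresponds to a different way of moving the track without being detected. The first is the usual limit of smoothing, and it applies even if the $u_i$ are known.

The second and third arise from an interaction. Suppose that the mode oscillates along the track while the axes of the Hessian tilt back and forth in step with it. Both oscillations average to zero, but their product pushes the mode steadily to one side. The oscillations may be too weak to detect, which gives $\lambda_2$. They may also change sign between consecutive observations, which gives $\lambda_3$.

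The fourth arises from ripples in the density with wavelength slightly below $\delta$. A ripple pushes the mode to the left or to the right by about $\delta^{s-1}$, according to its phase at the mode. That phase cannot be learned, even by pooling over time.

The rate does not depend on having a preferred coordinate axis. For closed tracks, such as the ellipse simulated by Hall, Müller and Wu, replace (A3) and (A4) by:

(A5) $\theta_i=\gamma(u_i)$, where $\gamma:\mathbb R/\mathbb Z\to\mathbb R^p$ satisfies $\|\gamma\|_{C^\beta}\le L$ and $|\gamma(u)-\gamma(u')|\ge L^{-1}\operatorname{dist}(u,u')$. The $u_i$ satisfy (A4) for arcs of $\mathbb R/\mathbb Z$.

**Theorem 3.** *Under (A1), (A2) and (A5), with parameters as in Theorem 2, the minimax expected Hausdorff error for the set $\gamma(\mathbb R/\mathbb Z)$ is $\approx\rho$.*

## 4 Track Recovery

### 4.1 Correcting the Kernel Mode

Let $K$ be a smooth, compactly supported kernel on $\mathbb R^p$ with integral 1 and vanishing moments of orders $1,\ldots,r$. Put $K_\ell=\ell^{-p}K(\cdot/\ell)$. The spatial bandwidths are

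$$\mathcal H=\{h,h/2,h/4,\ldots\}\cap[\delta,h].$$

Let $m(\ell)$ be the smallest of $1,2,4,\ldots$ that is at least $n\ell^\kappa$. Put $m=m(h)$, which is of order $h^{-D}$, and $k_*=qr^r$.

(Step 1). Divide the times into consecutive *groups* of $k_*+1$, whose members receive the labels $0,1,\ldots,k_*$. A *block* consists of $m$ consecutive groups. Count backwards from $n$, and discard an incomplete first block. For each $\ell\in\mathcal H$, divide each block into *$\ell$-cells* of $m(\ell)$ consecutive groups. Steps 2-4 are carried out separately in each block.

(Step 2). Let $\hat f$ be the average of $K_h(\cdot-X_i)$ over the observations with label 0. Let the *pilot* $\hat\theta$ maximize $\hat f$ over $|x|\le L+1$, and put $\hat H=\nabla^2\hat f(\hat\theta)$.

(Step 3). For indeterminates $y=(y_a)$, indexed by multi-indices with $1\le|a|\le r$, put

$$Q_y(v)=\sum_{1\le|a|\le r}\big\{h^{|a|-2}\partial^a\hat f(\hat\theta)+y_a\big\}\frac{v^a}{a!}.$$

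Starting at $v=0$, apply the map $v\mapsto v-\hat H^{-1}\nabla Q_y(v)$ a total of $r$ times. The result is a vector polynomial $V(y)$ of degree at most $r^r$. For a polynomial $\Phi$ on $\mathbb R^p$ of degree at most $q$, expand into monomials $P$:

$$\Phi(\hat\theta+hV(y))=\Phi(\hat\theta)+h\sum_Pc_P(\Phi)P(y). \tag{4}$$

Lemma 1 below shows that $\hat\theta+hV(y)$ is close to $\theta_i$ when $y$ takes the unknown value

$$y_a(i)=h^{|a|-2}\partial^a(f_i-\hat f)(\hat\theta).$$

(Step 4). Write $(b,l)$ for the time in group $b$ with label $l\in\{1,\ldots,k_*\}$. Let $\hat y_a^\ell(b,l)$ be the average of

$$h^{|a|-2}\big\{\partial^aK_\ell(\hat\theta-X_i)-\partial^a\hat f(\hat\theta)\big\}$$

over the observations with label $l$ in the $\ell$-cell containing $b$. Put $\hat d_a^\ell=\hat y_a^\ell-\hat y_a^{2\ell}$, with $\hat y_a^{2h}=0$. For $\boldsymbol\ell=(\ell_1,\ldots,\ell_k)$ let

$$B(\boldsymbol\ell)=(\min_j\ell_j)^{1-k}\prod_{j=1}^k\ell_j^{s-1}.$$

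For a monomial $P=y_{a_1}\cdots y_{a_k}$ define

$$\hat P=\frac1{mk_*}\sum_{b,l}\ \sum_{\boldsymbol\ell\in\mathcal H^k:\ B(\boldsymbol\ell)>\rho}\ \prod_{j=1}^k\hat d_{a_j}^{\ell_j}(b,l+j), \tag{5}$$

where labels are added cyclically in $\{1,\ldots,k_*\}$. Finally put $\hat\Phi=\Phi(\hat\theta)+h\sum_Pc_P(\Phi)\hat P$.

The statistic $\hat\Phi$ is linear in $\Phi$ and estimates the average of $\Phi(\theta_i)$ over the block. It can be much more variable than $\Phi(\hat\theta)$, but its bias is small enough for pooling to be effective.

### 4.2 Pooling Along the Track

(Step 5). Divide $[0,1]$ into windows of equal length $W$, of order $w(\log n)^A$, where $A\ge2$ is a sufficiently large constant. Cut each window into $2q+1$ equal intervals, and call the odd-numbered ones $\mathcal J_0,\ldots,\mathcal J_q$. For each $j$, divide the blocks whose pilot has first coordinate in $\mathcal J_j$ into $\lceil24\log n\rceil$ numbered sets of nearly equal size.

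(Step 6). Fix a set number. Let $T_j(\Phi)$ be the average of $\hat\Phi$ over the set with that number belonging to $\mathcal J_j$. Find the $\mathbb R^{p-1}$-valued polynomial $\hat\pi$ of degree at most $q$ that solves

$$T_j\{\hat\pi(x_1)\}=T_j\{(x_2,\ldots,x_p)\},\qquad j=0,\ldots,q. \tag{6}$$

(Step 7). Express $\hat\pi$ in powers of $U=(x_1-u^0)/W$, where $u^0$ is the left end of the window. Take the median of each coefficient over the set numbers. On this window, $\hat g_\nu$ is the $\nu$th derivative of the resulting polynomial, with coordinates truncated to $[-L,L]$.

Undefined quantities are set to zero. Apart from maximizing the pilot estimates, the procedure takes $\preceq n$ arithmetic operations and kernel evaluations.

## 5 Application to Densities with Three Derivatives

Take $s=3$, the spatial smoothness used for mode estimation by Hall, Müller and Wu. Then $\delta=n^{-2/(p+6+3/\alpha)}$, and (2) gives

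$$\rho=n^{-2/(p+6+2/\beta)}\quad\text{if } \frac3\alpha\le p+6,\qquad\quad \rho=\delta^2\quad\text{if } p+6+\frac6\beta\le\frac3\alpha\le3(p+6).$$

The first range includes all $\alpha\ge3/8$. In it, knowing the positions $u_i$ would not improve the power of $n$. For $\beta=2$ the rate is $n^{-2/(p+7)}$. Up to logarithms, the track therefore keeps the rate of Hall, Müller and Wu when their three time derivatives are replaced by Hölder continuity of order $3/8$. As $\beta$ grows, the exponent approaches that for the mode of a density which does not move. In the second range, the error for the track is the square of the error for the position.

Table 1 shows that all four regimes occur in the plane.

Table 1: Minimax rates, up to logarithmic factors, for $p=2$, $s=3$ and $\beta=4$.

| $\alpha$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ |
|---|---|---|---|---|---|
| Position | $n^{-2/11}$ | $n^{-1/7}$ | $n^{-2/17}$ | $n^{-1/10}$ | $n^{-1/19}$ |
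| Track | $n^{-4/17}$ | $n^{-4/17}$ | $n^{-24/103}$ | $n^{-1/5}$ | $n^{-1/10}$ |
| Largest term | $\lambda_1$ | $\lambda_1$ | $\lambda_2$ | $\lambda_4$ | $\lambda_3$ |

These results are asymptotic. We do not address the exact logarithmic factors, adaptation to unknown smoothness, or finite-sample performance.

## Appendix: Proofs

By (2), $n\rho^{\lambda_j}\ge1$ for every $j$, with equality for at least one. Written out, these inequalities are

$$nw\rho^{D/(s-1)}\ge1,\qquad n^2w\rho^{(2D+\kappa)/(2s-3)}\ge1,\qquad n\rho^{\kappa/(2s-3)}\ge1,\qquad \rho\ge\delta^{s-1}. \tag{7}$$

The last one and $\beta\ge s-1$ give $w\ge\delta$.

### The pilot estimate

If $\ell\le1$ and $|t_i-t_j|\le C\ell^\kappa$, then $\|f_i-f_j\|_\infty\le C\ell^s$ by (A2). Together with the moment conditions on $K$, this gives

$$\|\partial^a(K_\ell*f_j-f_i)\|_\infty\le C\ell^{s-|a|},\qquad |a|\le r. \tag{8}$$

Using (8) also with $i=j$ gives the same bound for $\partial^a(f_j-f_i)$.

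The variance of $\partial^a\hat f(x)$ is at most $C/(mh^{p+2|a|})\le Ch^{2(s-|a|)}$, and $mh^p$ grows like a power of $n$. Apply Bernstein's inequality on a polynomially fine grid, and use (8). Outside an event of probability $n^{-2}$, we obtain, for every block and every time $i$ in it,

$$\sup_{|x|\le L+1}|\partial^a(\hat f-f_i)(x)|\preceq h^{s-|a|},\qquad |a|\le r. \tag{9}$$

By (9) and (A1), $|\hat\theta-\theta_i|\to0$ uniformly. Hence $\nabla\hat f(\hat\theta)=0$ and $|\nabla f_i(\hat\theta)|\preceq\delta$. By (A1), the eigenvalues of $\nabla^2f_i$ are at most $-1/L$ on a ball of fixed radius about $\theta_i$. Therefore

$$|\hat\theta-\theta_i|\preceq\delta,\qquad \|\hat H^{-1}\|\le C. \tag{10}$$

The pilot of the last block gives the upper bound in Theorem 1. For the remaining upper bounds we condition on the observations with label 0 and assume (9).

### Upper bounds in Theorems 2 and 3

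In the following lemmas, $\Phi$ has degree at most $q$ and coefficients bounded by a constant.

**Lemma 1.** *For each time $i$ in a block, $|\theta_i-\hat\theta-hV(y(i))|\preceq\delta^{s-1}$. The coefficients $c_P(\Phi)$ are bounded, and every monomial $y_{a_1}\cdots y_{a_k}$ occurring in (4) satisfies*

$$\sum_{j=1}^k(|a_j|-1)\le k-1. \tag{11}$$

*Proof.* Put $\varepsilon=\delta/h=h^{s-2}$, $y=y(i)$ and $v^*=(\theta_i-\hat\theta)/h$. By (9) and (10), $|y|+|v^*|\preceq\varepsilon$. Apart from its constant term, the Taylor polynomial of $h^{-2}f_i(\hat\theta+hv)$ is $Q_y$. Since $\nabla f_i(\theta_i)=0$,

$$|\nabla Q_y(v^*)|\le Ch^{-1}|hv^*|^{s-1}\preceq\delta^{s-1}/h\le\varepsilon .$$

At points with $|v|\preceq\varepsilon$, the derivative of the map in Step 3 is $\preceq\varepsilon$. By induction, its $j$th iterate is at distance $\preceq\varepsilon^{j+1}+\delta^{s-1}/h$ from $v^*$. The first assertion follows from $h\varepsilon^{r+1}\le h\varepsilon^s=\delta^{s-1}$.

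The coefficients are bounded by (9), (10) and $\nabla\hat f(\hat\theta)=0$. To prove (11), give $y_a$ the weight $2-|a|$, with weights adding under multiplication. Suppose that all monomials in the coordinates of $v$ have weight at least 1. In $\nabla Q_y(v)$, the variable $y_a$ multiplies $|a|-1$ coordinates of $v$, and each remaining term contains at least one coordinate of $v$. So the next iterate has the same property. It passes to products of coordinates of $V$, and weight at least 1 is exactly (11). ∎

The next lemma shows that every term retained in (5) can be estimated accurately enough. For $\delta\le\ell_1\le\cdots\le\ell_k\le h$ we have

$$B(\boldsymbol\ell)=\ell_1^{s-1}\prod_{j\ge2}\frac{\ell_j^{s-1}}{\ell_1},\qquad\text{and we put}\qquad I(\boldsymbol\ell)=nw\ell_1^D\prod_{j\ge2}n\ell_j^{D+\kappa}. \tag{12}$$

In both products, every factor with $j\ge2$ is at most 1.

**Lemma 2.** *If $B(\boldsymbol\ell)>\rho$, then $B(\boldsymbol\ell)^2\le\rho^2I(\boldsymbol\ell)$.*

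*Proof.* Let $\vartheta=D/(s-1)>2$. The ratio

$$I/B^\vartheta=nw\prod_{j\ge2}n\ell_j^\kappa\ell_1^\vartheta$$

is nondecreasing in each $\ell_j$. Move $\boldsymbol\ell$ along the segment towards $(\delta,\ldots,\delta)$, where $B\le\delta^{s-1}\le\rho$, and stop when $B=\rho$. If $I\ge1$ there, then at the original point $I\ge(B/\rho)^\vartheta\ge(B/\rho)^2$. It thus suffices to show that $B=\rho$ implies $I\ge1$.

For $k=1$ this is the first inequality in (7). For $k\ge2$, both $B$ and $I$ depend only on $\ell_1$ and the geometric mean $\bar\ell$ of $\ell_2,\ldots,\ell_k$. In logarithmic coordinates, the region $\delta\le\ell_1\le\bar\ell\le h$ is a triangle, $B=\rho$ is a line, and $\log I$ is affine. We need only check the three sides of the triangle.

If $\bar\ell=h$, then $I=nw\ell_1^D$ and $\ell_1^{s-1}\ge B=\rho$, so $I\ge1$ by (7). If $\ell_1=\delta$, then $B=\rho\ge\delta^{s-1}$ forces $\bar\ell=h$, which is the previous case.

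Finally let $\ell_1=\bar\ell=h^{1+x}$ with $x\ge0$, and put $e=s-2$. Then

$$\rho=h^{(1+x)(1+ke)},\qquad I=wh^{-\kappa+x\{kD+(k-1)\kappa\}}.$$

Define $z\ge x$ by $\rho=h^{(1+z)(1+2e)}$. The second inequality in (7) becomes

$$wh^{-\kappa+z(2D+\kappa)}\ge1 .$$

This implies $z\le1$. Since $k\le2(k-1)$, it also implies $I\ge1$ once we show that $(k-1)x\le z$.

For $k=2$ we have $x=z$. For $k\ge3$, the inequality $\rho\ge\delta^{s-1}=h^{1+se}$ gives $k\le s$, and hence $e\ge1$. Then

$$x(1+ke)=z(1+2e)-(k-2)e\le z\{1+(4-k)e\}\le z\,\frac{1+ke}{k-1}.$$

The first inequality uses $z\le1$, and the second follows from $k-2\le e(k-2)^2$. ∎

Let $\bar\Phi$ be the average of $\Phi(\theta_i)$ over the times in a block with nonzero label.

**Lemma 3.** *We have $|E\hat\Phi-\bar\Phi|\preceq\rho$ and $\operatorname{var}(\hat\Phi)\preceq\rho^2nw/m$.*

*Proof.* By Lemma 1, $\Phi(\theta_i)$ differs from (4), evaluated at $y(i)$, by $\preceq\rho$. It therefore suffices to treat $h\hat P$, for one monomial satisfying (11), as an estimate of the block average of $hP(y(i))$.

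Put $\mu_a(\ell)=h^{|a|-2}\ell^{s-|a|}$. For any $\ell_1,\ldots,\ell_k\in[\delta,h]$, (11) gives

$$h\prod_j\mu_{a_j}(\ell_j)=h^{1-k}\prod_j\ell_j^{s-1}(h/\ell_j)^{|a_j|-1}\le B(\boldsymbol\ell). \tag{13}$$

*Bias.* An $\ell$-cell either consists of one group or spans a time of at most $C\ell^\kappa$. In both cases (8) gives $|E\hat y_a^\ell(b,l)-y_a(b,l)|\le C\mu_a(\ell)$. By (9), $|y_a|\preceq\mu_a(h)$. Thus $d_a^\ell=E\hat d_a^\ell$ satisfies $|d_a^\ell|\preceq\mu_a(\ell)$. Moreover, $y_a$ equals $\sum_{\ell\in\mathcal H}d_a^\ell$ plus a remainder of size at most $C\mu_a(\delta)$. We regard this remainder as a further term with bandwidth $\delta$.

Expand $\prod_jy_{a_j}(b,l+j)$ accordingly into $O((\log n)^k)$ products. Those containing a remainder have $B\le\delta^{s-1}\le\rho$. The factors in (5) use different labels and are independent, so $E\hat P$ contains exactly the products with $B>\rho$. By (13), $hE\hat P$ differs by $\preceq\rho$ from the average of $h\prod_jy_{a_j}(b,l+j)$.

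It remains to replace $l+j$ by $l$. Write $y_a(b,l)=\bar y_a(b)+\Delta_a(b,l)$, where $\bar y_a(b)$ is the average over $l$. By (8),

$$|\Delta_a|\le C\mu_a(\ell_0),\qquad \ell_0=\max(n^{-1/\kappa},\delta)\le h .$$

Expand both $\prod_jy_{a_j}(b,l+j)$ and $\prod_jy_{a_j}(b,l)$, and average over $l$. The terms without a factor $\Delta$ agree, and those with one such factor vanish. By (12) and (13), each other term, multiplied by $h$, is $\preceq\ell_0^{2s-3}$. This is at most $\rho$ by the last two inequalities in (7).

*Variance.* The number of choices of $l$ and $\boldsymbol\ell$ in (5) is $\preceq1$, so we may fix them. Order the factors so that $\ell_1\le\cdots\le\ell_k$, and abbreviate them as $\hat d_j(b)$, with means $d_j(b)$ and bounds $\mu_j$. Each variable averaged in $\hat y_a^\ell$ has variance at most $C\mu_a(\ell)^2\ell^{-D}$. Since $m(\ell)\ge n\ell^\kappa$ and $n\ell^{D+\kappa}\le1$,

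$$E\hat d_j(b)^2\preceq\mu_j^2/(n\ell_j^{D+\kappa}).$$

Now write

$$\prod_j\hat d_j-\prod_jd_j=\sum_j(\hat d_j-d_j)Y_j,\qquad Y_j=\prod_{i<j}d_i\prod_{i>j}\hat d_i .$$

The function $Y_j$ of $b$ is independent of the observations used in $\hat d_j$. The difference $\hat d_j-d_j$ consists of at most two terms of the form $\Pi\xi$. Here $\Pi$ is averaging over cells, and the $\xi(b)$ are independent and centered, with variances at most $C\mu_j^2\ell_j^{-D}$. As $\Pi$ is an orthogonal projection,

$$E\Big\{\frac1m\sum_bY_j(b)\,\Pi\xi(b)\Big\}^2=E\Big\{\frac1m\sum_b\Pi Y_j(b)\,\xi(b)\Big\}^2\le\frac{C\mu_j^2}{m\ell_j^D}\max_bEY_j(b)^2\preceq\frac{nw}{mI(\boldsymbol\ell)}\prod_i\mu_i^2 .$$

The last step uses $\ell_j\ge\ell_1$ and $n\ell_i^{D+\kappa}\le1$. Multiply by $h^2$, and apply (13) and Lemma 2. ∎

We now prove the upper bound in Theorem 2. Choose $A$ so large that the error in (10) is $o(W)$, and fix a window. Apply (A4) to the middle half of $\mathcal J_j$. Since $nw/m\ge c\delta h^{-\kappa}\to\infty$, the discarded observations are negligible, and at least $cnW/m$ pilots have first coordinate in $\mathcal J_j$. Each set in Step 5 thus contains at least $nw/m$ blocks.

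Fix a set number, and let $\bar T_j(\Phi)$ be the average of $\bar\Phi$ corresponding to $T_j(\Phi)$. Blocks are independent. By Lemma 3 and Chebyshev's inequality, with probability at least $3/4$,

$$|T_j(\Phi)-\bar T_j(\Phi)|\preceq\rho \tag{14}$$

for all $j$ and all monomials $\Phi$ of degree at most $q$. By linearity, (14) then holds for all polynomials of this degree with bounded coefficients.

The matrix $(\bar T_j(U^\nu))_{0\le j,\nu\le q}$ has bounded entries. By linearity in the rows, its determinant is an average of Vandermonde determinants. Their nodes are increasing and separated by at least $c$, so the matrix has a bounded inverse. By (14), the matrix $(T_j(U^\nu))$ differs from it by $\preceq\rho/w^q=w^{\beta-q}$, which is a negative power of $n$. Hence the system (6) also has a bounded inverse in this basis.

Let $\pi$ be the Taylor polynomial of $g$ of degree $q$ at $u^0$. By (A3) and (14),

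$$|T_j\{(x_2,\ldots,x_p)-\pi(x_1)\}|\preceq W^\beta+\rho\preceq\rho .$$

So the coefficients of $\hat\pi-\pi$ in powers of $U$ are $\preceq\rho$. Different set numbers give independent results. By Hoeffding's inequality, the medians satisfy the same bound except with probability $n^{-3}$. In that case $|\hat g_\nu-g^{(\nu)}|\preceq\rho w^{-\nu}$ on the window. There are at most $n$ windows, the loss is bounded, and $\rho\ge n^{-1/2}$. This proves the upper bound in (3).

Next consider Theorem 3. By (10) and (A5), the set of pilots is within Hausdorff distance $o(W)$ of the curve. For each pilot, choose another at a distance between $W/2$ and $W$. Take orthonormal coordinates centered at the first pilot, with first axis pointing to the second.

By (A5), the part of the curve within $3W$ of the center lies on one arc of length $O(W)$. The tangents of this arc make an angle $o(1)$ with the axis. By the inverse function theorem, the arc is a graph over the axis with bounded $C^\beta$ norm, and (A4) holds on it with a different constant.

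Apply Steps 5-7 to the window $[-W/2,W/2]$, using only pilots within $2W$ of the center. The coordinates depend only on observations with label 0, so the preceding proof applies. Each fitted arc is within $\preceq\rho$ of the corresponding true arc, and these true arcs cover the curve. The union of the fitted arcs, projected onto a fixed ball containing all admissible curves, is the required estimator.

### Lower bounds

Let $f_0$ be a smooth, compactly supported, radially nonincreasing density that equals $A_0(2-|x|^2/2)$ on the unit ball, where $A_0$ is a normalizing constant. With $e_1,e_2$ the first two unit vectors, we use densities

$$f_i(x)=(f_0+A_0\phi_i)(x-t_ie_1). \tag{15}$$

Each $\phi_i$ will be supported in $|x|\le1/2$ and satisfy

$$\int\phi_i=0,\qquad \|\phi_i\|_{C^s}\le C\eta,\qquad \|\phi_i-\phi_j\|_\infty\le C\eta|t_i-t_j|^\alpha, \tag{16}$$

where $\eta>0$ is a small constant and $C$ does not depend on $\eta$.

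Under (16), $f_0+A_0\phi_i$ is strongly concave on the unit ball, and (A1) and (A2) hold. The mode of $f_i$ is $t_ie_1+x^*$, where $x^*$ is the unique solution of $x=\nabla\phi_i(x)$. We will always have $|x_1^*|\le\delta$, which gives (A4). Since the densities are bounded below on the support of the perturbation, the Kullback-Leibler divergence between those defined by $\phi$ and $\phi'$ is at most $C\|\phi-\phi'\|_2^2$.

Let $\chi$ be smooth and radial, equal to 1 for $|x|\le1/4$ and to 0 for $|x|\ge1/2$. Our basic perturbation is

$$\phi(x)=(v_1x_1+v_2x_2+zx_1x_2)\,\chi(x/\ell),\qquad |v_1|+|v_2|+\ell|z|\le C\eta\ell^{s-1}. \tag{17}$$

It has integral zero, $C^s$ norm at most $C\eta$, and $\|\phi\|_2^2\le C\eta^2\ell^D$. Suppose that $v_1$, $v_2$ and $\ell z$ depend on time with Lipschitz constant $C\eta\ell^{s-1-\kappa}$. Then

$$\|\phi_i-\phi_j\|_\infty\le C\eta\ell^s\min(1,|t_i-t_j|/\ell^\kappa)\le C\eta|t_i-t_j|^\alpha,$$

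so (16) holds.

For Theorem 1, take $\ell=h$, $v_2=z=0$ and $v_1=\pm\eta\delta\{1-(1-t_i)/h^\kappa\}_+$. For both signs the track is $g=0$. The two values of $\theta_n$ differ by $2\eta\delta$, and the total divergence is at most $C\eta^2nh^{\kappa+D}=C\eta^2$. The two-point bound completes the proof of Theorem 1.

For Theorem 2, fix a smooth nonzero function $\psi\ge0$ supported in $[-1,1]$. For a height $\varrho$ put

$$G(u)=\eta^2\varrho\,\psi\{(u-1/2)/\varrho^{1/\beta}\}.$$

We construct two priors on $\mathcal F$, with tracks $g=(\pm G,0,\ldots,0)$, whose laws for the data are within total variation distance $1/2$. The minimax risk is then at least $\|G^{(\nu)}\|_\infty/2\ge c\varrho^{1-\nu/\beta}$.

**Case 1: $\lambda_1$ is largest.** Let $\varrho=\rho=\ell^{s-1}$. In (17) take $v_1=z=0$ and $v_2=\pm G(t_i)$. The Lipschitz condition holds because $w\ge\ell\ge\ell^\kappa$. The modes are $(t_i,\pm G(t_i),0,\ldots,0)$, and the total divergence is at most $C\eta^2nw\ell^D=C\eta^2$. In this construction the positions $u_i=t_i$ are known.

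**Cases 2 and 3: $\lambda_2$ or $\lambda_3$ is largest.** Let $\varrho=\rho=\ell^{2s-3}$. Both exponents are at most $(D+\kappa)/(2s-3)$, so $\ell\le h$. Since $2s-3\le(s-1)^2$, we also have $w\ge\ell^{s-1}\ge\ell^\kappa$.

Put $m'=\lceil n\ell^\kappa\rceil$ and $v=\eta\ell^{s-1}$. Let $\sigma_0,\sigma_1,\ldots$ be independent symmetric signs. For $i=(j+\tau)m'$, with $j$ an integer and $0\le\tau<1$, set

$$\xi_i=\sigma_j\cos(\pi\tau/2)+\sigma_{j+1}\sin(\pi\tau/2),\qquad \omega_i=\min\{1,(4-|t_i-1/2|/w)_+\}.$$

Thus $E\xi_i=0$ and $E\xi_i^2=1$. At time $i$ define

$$x_1^*=v\omega_i\xi_i,\qquad x_2^*=\pm G(t_i+x_1^*),$$

$$z=\xi_iE(x_2^*)/v,\qquad v_1=x_1^*-zx_2^*,\qquad v_2=x_2^*-zx_1^*,$$

and use (17). The size condition holds because $|x_2^*|\le C\eta^2\ell^{2s-3}$. The Lipschitz condition holds because $m'/n\ge\ell^\kappa$, $w\ge\ell^\kappa$ and $v\le w$. By construction, $(x_1^*,x_2^*,0,\ldots,0)$ solves $x=\nabla\phi_i(x)$. Every mode therefore lies exactly on the required track.

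Whenever $x_2^*$ can be nonzero, $\omega_i=1$. Hence $Ev_2=0$. Also $Ez=0$, and $v_1$ does not depend on the choice of $\pm$. The mean density $\bar f_i=Ef_i$ is therefore the same under both priors.

If $\lambda_3$ is largest, then $m'=1$ and the $\xi_i$ are independent. The two laws for the data both equal $\bar P=\bigotimes_i\bar f_i$.

If $\lambda_2$ is largest, we compare each law with $\bar P$. Let $(f_i')$ be an independent draw from the same prior, and put

$$\Gamma_j=\sum_{jm'\le i<(j+1)m'}\int\frac{(f_i-\bar f_i)(f_i'-\bar f_i)}{\bar f_i}.$$

One plus the chi-squared divergence from $\bar P$ is at most $E\exp(\sum_j\Gamma_j)$. Each $\Gamma_j$ is centered and bounded by $C\eta^2m'\ell^D$. All but at most $Cnw/m'$ of them vanish identically. Those with even $j$ are independent, as are those with odd $j$. By the Cauchy-Schwarz inequality and Hoeffding's lemma,

$$E\exp\Big(\sum_j\Gamma_j\Big)\le\exp(C\eta^4nwm'\ell^{2D})\le\exp(2C\eta^4n^2w\ell^{2D+\kappa})=\exp(2C\eta^4).$$

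Here we used $m'\le2n\ell^\kappa$, which follows from (7). For small $\eta$, both laws are within $1/4$ of $\bar P$.

**Case 4: $\lambda_4$ is largest.** Put

$$R=\lceil2\log_2n\rceil,\qquad S=4(R+1),\qquad J=R^2,\qquad M=JS,\qquad \delta'=\delta/M^4,$$

and take $\varrho=(\delta')^{s-1}\approx\rho$. Note that $\varrho^{1/\beta}\ge\delta'$.

Let $k_0,k_1,\ldots$ be independent, each a sum of $J$ independent uniform variables on $\{1,\ldots,S\}$. The times $i=(j+\tau)m$, $0\le\tau<1$, form *period* $j$. For these times set

$$\xi_i=(1-\tau)k_j+\tau k_{j+1}\in[0,M].$$

Let $\Theta$ be smooth, with $\Theta(x+1)=-\Theta(x)$ and $\Theta=1$ on $[-1/4,1/4]$. Let $\omega$ be a fixed Lipschitz function with values in $[0,1]$, equal to 1 on $[0.4,0.6]$ and to 0 outside $[0.3,0.7]$. Define

$$\phi_i(x)=\delta'\omega(t_i)\xi_i\,x_1\chi(x/h)\ \pm\ x_2\,G(t_i+x_1)\,\Theta(x_1/\delta'-\xi_i)\,\chi(x_2e_2/\delta')\,\chi(x/\delta). \tag{18}$$

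*The priors are supported on $\mathcal F$.* The first term in (18) has the form (17) with $\ell=h$ and satisfies (16). The second term, the ripple, is odd in $x_2$. Its spatial derivatives of order $j\le r+1$ are bounded by $C\eta^2(\delta')^{s-j}$. Between times $i$ and $i'$ it changes by at most

$$C\eta^2(\delta')^s\min\{1,\ M|i-i'|/m+|t_i-t_{i'}|/\delta'\}.$$

Since $M(\delta')^s\le h^s$, it too satisfies (16).

If $\omega(t_i)\ne1$, the ripple vanishes and the mode is on the track. If $\omega(t_i)=1$, then within distance $\delta'/4$ of $\delta'\xi_ie_1$ we have

$$\phi_i(x)=\delta'\xi_ix_1\pm x_2G(t_i+x_1).$$

There the equation $x=\nabla\phi_i(x)$ reads

$$x_2=\pm G(t_i+x_1),\qquad x_1=\delta'\xi_i+(GG')(t_i+x_1),$$

with all other coordinates zero. Both $G$ and $GG'$ are $o(\delta')$, so the intermediate value theorem gives a solution in this region. The mode again lies exactly on the track.

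*The laws nearly agree on any $R$ consecutive periods.* The data in these periods depend on a vector $\mathbf k$ of $R+1$ of the $k_j$. This vector is a sum of $J$ independent uniform points of $\{1,\ldots,S\}^{R+1}$. The cube is covered by at most $(R+1)S^R$ lines parallel to $\mathbf 1=(1,\ldots,1)$. Pair off adjacent points on each line, leaving at most one point per line. At most a quarter of the cube remains unpaired.

Condition on the pair, or unpaired point, in which each summand falls. Then

$$\mathbf k=\mathbf k^0+Z\mathbf 1,\qquad Z\sim\text{Binomial}(J',1/2),$$

where $\mathbf k^0$ is fixed and $J'$ counts the summands falling in pairs. By Hoeffding's inequality, $J'\ge J/2$ except with probability $e^{-J/8}$.

The first term of (18) is affine in $Z$, and the ripple depends on $Z$ only through the factor $(-1)^Z$. Let $F_\sigma(Z)$ be the law of the data in these periods when the first term is evaluated at $\mathbf k^0+Z\mathbf 1$, and the ripple is evaluated at $\mathbf k^0$ with sign $\sigma$. The two conditional laws differ by

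$$E\big[(-1)^Z\{F_+(Z)-F_-(Z)\}\big].$$

For fixed $\sigma$,

$$\frac{dF_\sigma(Z)}{dF_\sigma(0)}=\prod_i(1+Z\zeta_i)=\sum_{d\ge0}Z^dS_d,$$

where $S_d$ is the $d$th elementary symmetric polynomial in the $\zeta_i$. Under $F_\sigma(0)$, the $\zeta_i$ are independent and centered, with

$$\sum_iE\zeta_i^2\le CRm(\delta')^2h^{p+2}\le CRM^{-8}\le J^{-2}.$$

Thus the $S_d$ are orthogonal and $ES_d^2\le J^{-2d}/d!$. The moment $E\{(-1)^ZZ^d\}$ vanishes for $d<J'$, since it is a multiple of a $J'$th finite difference of a polynomial of degree $d$. It is always bounded by $J^d$. The density of $E\{(-1)^ZF_\sigma(Z)\}$ with respect to $F_\sigma(0)$ therefore has squared $L^2$ norm at most $\sum_{d\ge J'}1/d!$.

Removing the conditioning, the two laws for any $R$ or fewer consecutive periods are within $e^{-cR^2}$ in total variation.

*The laws nearly agree on the whole sample.* Given the latent variables, the law $P_j$ of period $j$ depends only on $k_j$, $k_{j+1}$ and the sign. There are at most $2M^2$ possibilities. From (18),

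$$\|\phi_i\|_2^2\le C(M\delta')^2h^{p+2}+C(\delta')^{2s}\delta^p\le CM^{-6}h^D .$$

By Pinsker's inequality, each possibility is within $CM^{-3}$ of the unperturbed law. The pointwise minimum of their densities therefore has mass at least $1-C/M\ge1/2$. So there is a probability measure $Q_j$, depending on neither the latent variables nor the sign, such that $P_j\ge Q_j/2$.

We may thus generate the data by tossing a fair coin for each period. On heads the period is drawn from $Q_j$, and on tails from $2P_j-Q_j$. With probability at least $1-n2^{-R}\ge1-1/n$, every run of tails is shorter than $R$. Condition on such an outcome of the coins. Distinct runs of tails depend on disjoint sets of the $k_j$, so they are independent under either prior.

The law of one run is $E\bigotimes_j(2P_j-Q_j)$. Expanding the product expresses it as a combination of marginals of the original law on these periods, multiplied by fixed measures $Q_j$. The absolute values of the coefficients sum to at most $3^R$. The two laws for the run are therefore within $3^Re^{-cR^2}$. Summing over runs, the two laws for the whole sample are within

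$$n^{-1}+n3^Re^{-cR^2}\to0 .$$

This completes the proof of Theorem 2.

For Theorem 3, choose a smooth, regular, simple closed curve $\gamma_0$ with $\gamma_0(t)=te_1$ for $1/4\le t\le3/4$. Replace $t_ie_1$ by $\gamma_0(t_i)$ in (15). In all four cases $\phi_i=0$ unless $0.3\le t_i\le0.7$, so the constructions and the total variation bounds are unchanged. The tracks $\gamma_0\pm Ge_2$ satisfy (A5), and their Hausdorff distance is at least $\|G\|_\infty$. This proves the lower bound in Theorem 3. ∎
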